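\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{asspt}[thm]{Assumption}
\newtheorem{obs}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\D}{\mathbb D}
\newcommand{\mF}{\mathcal F}
\newcommand{\mG}{\mathcal G}
\newcommand{\mZ}{\mathcal Z}
\newcommand{\bu}{\mathbf u}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\title{Limit Laws for the Topology of Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

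\begin{document}

\begin{abstract}
We find the limit laws for the topology of a fully connected ReLU network with Gaussian weights and biases, at any fixed depth and input dimension $d$, when the hidden widths are proportional to $n\to\infty$. For $d\le 3$, the isotopy class of the decision region in a cube converges in total variation to that of the infinite width Gaussian process $\Gamma$. For $d\ge4$ this fails. Instead, each Betti number $b_0,\dots,b_{d-1}$, divided by $n^{(d-3)/2}$, converges to a random limit, which is a weighted local time of $(\Gamma,\nabla\Gamma)$. In every dimension, the number of critical points of each index, divided by $n^{d/2}$, converges to an explicit weighted local time of $\nabla\Gamma$. Almost surely, the first limit is positive exactly when the decision boundary of $\Gamma$ has a singular point, and the second exactly when $\Gamma$ has a critical point.
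\end{abstract}
\maketitle

\section{Introduction}

A {\bf neural network} $f$ used as a classifier accepts the inputs in a {\bf decision region} $\{f\ge u\}$. The numbers of components and holes of this region are a standard measure of the complexity of the classifier, and their largest possible values have been studied in \cite{BS,EG}. This article concerns their distribution when the parameters are random, as they are at the start of training or under a Bayesian prior.

\begin{definition}[Random ReLU Network]
Let $\sigma(t)=\max\{t,0\}$. Fix $L\ge1$, widths $n_0=d,\ n_1,\dots,n_L,\ n_{L+1}=1$, and $C_b,C_W>0$. For $x\in\R^d$ set
\[
z^{(1)}(x)=W^{(1)}x+b^{(1)},\qquad z^{(\ell+1)}(x)=W^{(\ell+1)}\sigma(z^{(\ell)}(x))+b^{(\ell+1)}\in\R^{n_{\ell+1}},
\]
where $W^{(\ell)}_{ij}\sim\mathcal N(0,C_W/n_{\ell-1})$ and $b_i^{(\ell)}\sim\mathcal N(0,C_b)$ are independent. The output is $z^{(L+1)}$.
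\end{definition}

\begin{thm}[Infinite Width Limit -- \cite{Neal,BFFP,Hanin}]\label{t:gp}
As the hidden widths tend to infinity, $z_1^{(\ell)}$ converges in law, for the locally uniform topology, to the centered Gaussian process $\Gamma^{(\ell)}$ with covariance given by
\begin{equation}\label{e:K}
\begin{aligned}
K^{(1)}(x,y)&=C_b+\tfrac{C_W}{d}\,x\cdot y,\\
K^{(\ell+1)}(x,y)&=C_b+C_W\E\big[\sigma(\Gamma^{(\ell)}(x))\sigma(\Gamma^{(\ell)}(y))\big].
\end{aligned}
\end{equation}
\end{thm}

Write $\Gamma=\Gamma^{(L+1)}$. Favaro, Hanin, Marinucci, Nourdin and Peccati \cite{FHMNP} proved quantitative versions of this theorem, which hold in $C^k$ norms when the non-linearity is smooth. They proposed these as a first step towards limit theorems for critical points and for the topology of excursion sets. We take up that proposal for the ReLU.

\begin{quote}
{\bf Question:} Does the topology of a wide random network converge to the topology of $\Gamma$? If not, what is its limit law?
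\end{quote}

For smooth non-linearities the first part is a matter of stability. A fixed level of a smooth non-degenerate Gaussian field is almost surely regular, and regular level sets survive small $C^1$ perturbations \cite{NS,LS}. For the ReLU, the network is piecewise affine and $\Gamma$ has only about $3/2$ derivatives \cite{BB}. Sard's theorem can fail at this regularity, and there is no Hessian to use in a Kac--Rice formula.

\subsection{Informal Overview of Results}
Let the hidden widths be proportional to $n$.
\begin{enumerate}
\item {\bf A topological CLT for $d\le3$.} The isotopy class of the decision region converges in total variation to that of $\Gamma$ (Theorem \ref{t:low}).
\item {\bf A non-Gaussian limit law for $d\ge4$.} The Betti numbers, divided by $n^{(d-3)/2}$, converge to integrals against the local time of $(\Gamma,\nabla\Gamma)$ at $(u,0)$ (Theorem \ref{t:betti}).
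\item {\bf A limit law for critical points.} In every dimension their number, divided by $n^{d/2}$, converges to an explicit integral against the local time of $\nabla\Gamma$ at $0$. Their indices are asymptotically binomial (Theorem \ref{t:crit}).
\item {\bf A pathwise dichotomy.} Each local time is positive as soon as the corresponding level is attained at a single point (Theorem \ref{t:pos}). Thus one singular point on the decision boundary of $\Gamma$ forces order $n^{(d-3)/2}$ components, and as many holes of every dimension, in the network.
\end{enumerate}
The exponents have a simple origin. On a cube of side $r$, the process $\Gamma$ differs from an affine function by about $r^{3/2}$, and its gradient varies by about $r^{1/2}$. So the cube contains a solution of $(\Gamma,\nabla\Gamma)=(u,0)$ with probability at most of order $r^{(d+3)/2}$. The network behaves in the same way down to $r=1/n$, where individual neurons become visible.

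Passing from this count to limit laws takes three further ideas.
\begin{itemize}
\item At scale $1/n$, a deep network conditioned on its value and gradient converges to a shallow network built on Poisson hyperplanes. At distinct points the limits are independent (Lemma \ref{l:poisson}).
\item A multiscale Mayer--Vietoris argument shows that for $d\ge4$ each Betti number is, to leading order, a sum of local terms at that scale (Proposition \ref{p:loc}).
\item Revealing $\Gamma$ one frequency shell at a time turns a second moment bound into an almost sure statement (\S\ref{s:pos}).
\end{itemize}

\subsection{Outline for Remainder of Article}
Definitions are in \S\ref{s:def}, the results in \S\ref{s:res}, and earlier work is discussed in \S\ref{s:lit}. The tools are developed in \S\ref{s:prep} and the theorems are proved in \S\ref{s:pf}.

\section{Assumptions and Definitions}\label{s:def}

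\begin{asspt}\label{a:main}
Fix $d,L\ge1$, $C_b,C_W>0$, a level $u\in\R$, and a closed cube $\U\subset\R^d$. Let $f_n$ be the output of a random ReLU network with $n_\ell/n\to a_\ell\in(0,\infty)$ for $1\le\ell\le L$. The $f_n$ and $\Gamma$ are defined on one probability space, and $f_n\to\Gamma$ locally uniformly in probability.
\end{asspt}

Such a coupling exists by Theorem \ref{t:gp} and Skorokhod's representation. Our results hold for every such coupling, and so imply joint convergence in law. All cubes and boxes have sides parallel to the axes. We show in Lemma \ref{l:reg} that $\Gamma$ is of class $C^1$.

\begin{definition}[Decision Regions]
Put $X_n=\U\cap\{f_n\ge u\}$ and $X_\infty=\U\cap\{\Gamma\ge u\}$. They are {\bf isotopic} if an isotopy of $\U$ preserving each face carries one onto the other. The {\bf Betti numbers} are $b_k(X)=\dim H_k(X;\R)$. The level $u$ is {\bf regular on a face} $F$ of $\U$ if there is no point of $F$ where $\Gamma=u$ and all derivatives of $\Gamma$ along $F$ vanish. The faces include $\U$ and its vertices.
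\end{definition}

\begin{definition}[Morse Points -- see \cite{GLM}]
A point $x$ is a {\bf Morse point of index $k$} of a piecewise affine function $g$ if, in some piecewise linear chart centered at $x$,
\[
g=g(x)-|t_1|-\dots-|t_k|+|t_{k+1}|+\dots+|t_d|.
\]
Let $\mathrm{Crit}_k(f_n)$ be the number of such points of $f_n$ in $\U$.
\end{definition}

The local homology of $\{g\le g(x)\}$ at $x$ determines the index. It also shows that $x$ is not a Morse point if $g$ is a coordinate of some chart at $x$.

\begin{definition}[Local Times]\label{d:lt}
We treat two cases in parallel, for singular and for critical points:
\[
\begin{array}{lllll}
({\rm S})\quad & Tg=(g,\nabla g),\quad & \bu=(u,0),\quad & \alpha=(d+3)/2,\quad & d\ge4;\\
({\rm C}) & Tg=\nabla g, & \bu=0, & \alpha=d/2, & d\ge1.
\end{array}
\]
In both cases $\alpha<d$. Let $\mZ=\{x\in\U:T\Gamma(x)=\bu\}$, and let $\delta_\varepsilon\ge0$ be a continuous, even, compactly supported approximate identity. The {\bf local time} $\Lambda$ is the random measure on $\mZ$ such that, for bounded measurable $\varphi$,
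\[
\int\varphi\,d\Lambda=\lim_{\varepsilon\to0}\int_\U\varphi(x)\,\delta_\varepsilon(T\Gamma(x)-\bu)\,dx\qquad\text{in }L^2.
\]
Its existence is checked in \S\ref{s:nondeg}. We write $\mZ_{\rm S},\Lambda_{\rm S}$ and $\mZ_{\rm C},\Lambda_{\rm C}$ to specify the case.
\end{definition}

Let $\mF^{(\ell)}$ be generated by the parameters of the first $\ell$ layers. Given $\mF^{(\ell)}$, the fields $z_i^{(\ell+1)}$ are i.i.d.\ centered Gaussian, with covariance
\[
C_b+\frac{C_W}{n_\ell}\sum_j\sigma(z_j^{(\ell)}(x))\,\sigma(z_j^{(\ell)}(y)).
\]

\section{Main Results}\label{s:res}

\subsection{Notation and Setting for Main Results}
Assumption \ref{a:main} is in force throughout. Set
\begin{gather*}
\kappa_\ell=\frac{C_W}{d}\Big(\frac{C_W}2\Big)^{\ell-1},\qquad
K_\ell(x)=C_b\sum_{i=0}^{\ell-1}\Big(\frac{C_W}2\Big)^i+\kappa_\ell|x|^2,\\
S_\ell(x)=\kappa_\ell I-\frac{\kappa_\ell^2\,xx^\top}{K_\ell(x)},\qquad
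v_\ell=\frac{C_W}{a_\ell}\Big(\frac{C_W}2\Big)^{L-\ell}.
\end{gather*}
Here $K_\ell(x)$ is the variance of $\Gamma^{(\ell)}(x)$, and $S_\ell(x)$ is the covariance of $\nabla\Gamma^{(\ell)}(x)$ given $\Gamma^{(\ell)}(x)$; see \eqref{e:jet}. Define a measure on $\R^d\times\R$ by
\[
\nu_x=\sum_{\ell=1}^L\frac{a_\ell}{\sqrt{2\pi K_\ell(x)}}\;\mathcal N(0,S_\ell(x))\otimes\mathcal N(0,v_\ell).
\]
Let $\{(t_j,w_j,c_j)\}$ be a Poisson process with intensity $dt\,\nu_x(dw,dc)$. The {\bf local model} at $x$ is the locally finite sum
\[
\Phi_x(h)=\sum_jc_j\,\sigma\big(-\sgn(t_j)(t_j+w_j\cdot h)\big),\qquad h\in\R^d.
\]
For a polyhedron $X$ and a $d$-dimensional box $Q$, the {\bf interior Betti number} is
\[
\beta_k(X;Q)=\dim\operatorname{coker}\big(H_k(X\cap\partial Q)\to H_k(X\cap Q)\big).
\]
Finally, put
\begin{equation}\label{e:gamma}
\gamma_{k,R}(x)=\frac1{R^{d}}\int_{\R\times\R^d}\E\,\beta_k\big(\{h:\eta_0+\eta'\cdot h+\Phi_x(h)\ge0\};[0,R]^d\big)\,d\eta_0\,d\eta'
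\end{equation}
and $\gamma_k=\sup_{j\ge0}\gamma_{k,2^j}$. These functions depend on neither $u$ nor $\U$.

\subsection{Input dimension at most three}

\begin{thm}\label{t:low}
If $d\le3$, then $\PP(X_n\text{ is isotopic to }X_\infty)\to1$. In particular, the law of the isotopy class of $X_n$ converges in total variation. More precisely, in any dimension:
\begin{enumerate}
\item[\bf (1)] almost surely, $u$ is regular on every face of dimension at most $3$;
\item[\bf (2)] $\PP(u\text{ is regular on every face, and }X_n\text{ is not isotopic to }X_\infty)\to0$.
\end{enumerate}
\end{thm}

\subsection{Input dimension at least four}

\begin{thm}\label{t:betti}
Let $d\ge4$ and $0\le k\le d-1$. Then $\gamma_k$ is everywhere positive and locally integrable, and
\[
\frac{b_k(X_n)}{n^{(d-3)/2}}\longrightarrow\int\gamma_k\,d\Lambda_{\rm S}\qquad\text{in }L^1.
\]
\end{thm}

\subsection{Critical points}

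\begin{thm}\label{t:crit}
Let $d\ge1$ and $0\le k\le d$. Then, in $L^1$,
\[
\frac{\mathrm{Crit}_k(f_n)}{n^{d/2}}\longrightarrow\frac1{2^d}\binom dk\int\det M\,d\Lambda_{\rm C},\qquad
M(x)=\frac1\pi\sum_{\ell=1}^La_\ell\sqrt{\frac{v_\ell}{K_\ell(x)}}\;S_\ell(x).
\]
\end{thm}

\subsection{Positivity of the limits}

\begin{thm}\label{t:pos}
In both cases {\rm(S)} and {\rm(C)}, the events $\{\Lambda(\U)>0\}$ and $\{\mZ\ne\emptyset\}$ agree almost surely. Their probability lies strictly between $0$ and $1$. On them, $\mZ$ almost surely has Hausdorff dimension $d-\alpha$.
\end{thm}

\begin{obs}
\begin{enumerate}
\item[(a)] For $d\ge4$ the sequence $b_0(X_n)$ is not tight. So the topological CLT holds if and only if $d\le3$, at every depth. The exponents $(d-3)/2$ and $d/2$ are the dimensions of $\mZ_{\rm S}$ and $\mZ_{\rm C}$.
\item[(b)] For $d=4$ there are exactly two behaviors. On $\{\mZ_{\rm S}=\emptyset\}$ the isotopy class converges. On the complement, $b_0,\dots,b_3$ all have order $\sqrt n$. For $d\ge5$, the level may also fail to be regular on a proper face. On $\{\mZ_{\rm S}=\emptyset\}$ such faces contribute $o(n^{(d-3)/2})$.
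\item[(c)] On $\{\mZ_{\rm C}\neq\emptyset\}$, the proportion of Morse points having index $k$ tends to $2^{-d}\binom dk$, whatever the architecture.
\item[(d)] For the decision boundary $\U\cap\{f_n=u\}$, the limit in Theorem \ref{t:betti} is doubled. To see this, apply the theorem also to $(-f_n,-u)$ and use the Mayer--Vietoris sequence in the contractible set $\U$.
\item[(e)] The limit laws pass to Bayesian posteriors. Let the likelihood $\mathcal L$ be a bounded, continuous, positive function of finitely many outputs. Then $\mathcal L(f_n)/\E\mathcal L(f_n)\to\mathcal L(\Gamma)/\E\mathcal L(\Gamma)$ in $L^1$. So the convergence in law persists when both $f_n$ and $\Gamma$ are drawn from their posteriors.
\item[(f)] We prove no rates of convergence and have no closed form for $\gamma_k$. The proofs use $C_b>0$.
\end{enumerate}
\end{obs}

\section{Related Work}\label{s:lit}

Quantitative forms of Theorem \ref{t:gp} appear in \cite{BT,FHMNP,Trevisan,CP} for finitely many inputs and in \cite{FHMNP,BGRS} for the whole field. Closeness in norm does not by itself answer our question: for $d\ge4$ the topology fails to converge even though $\nabla f_n\to\nabla\Gamma$ uniformly.

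At finite width, Hanin and Rolnick \cite{HR} bounded the mean volume of the set where a ReLU network is not differentiable. We use their device of integrating over a bias. \"Ozkan and Hirsch \cite{OH} found the leading term of that mean, in which $K_\ell$ and $S_\ell$ also appear. The polyhedral structure and Morse theory of ReLU networks are developed in \cite{GL,GLM,Masden}, and \cite{Masden} contains experiments on Betti numbers at initialization.

At infinite width, boundary volumes and other functionals are studied in \cite{DMSV,DMM}. Di Lillo \cite{DiLillo} computes mean numbers of critical points on the sphere for regular activations. For the ReLU he conjectures that there may be infinitely many, possibly forming a set of non-integer dimension. Theorem \ref{t:pos} gives the dimension $d/2$ for Euclidean inputs.

Several of our methods have precedents. Counting topology through a local limit, with a barrier argument for positivity, goes back to Nazarov and Sodin \cite{NS}; see \cite{GW} for higher Betti numbers. Their local limits are smooth Gaussian fields, whereas ours is Poissonian and is seen only near a random fractal. Dyadic subdivision is combined with Mayer--Vietoris arguments in \cite{BPPPSS}, and our stopping rule resembles that of \cite{PV}. The $L^2$ construction of local times is classical \cite{GH}. For $d=L=1$, Theorem \ref{t:crit} is an analogue of the convergence of the number of sign changes of a random walk to Brownian local time. Our covering argument in dimension three adapts Talagrand's method for polarity in critical dimension \cite{Tal}; see also \cite{DMX,HLX}.

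\section{Preparatory results}\label{s:prep}

Let $\D$ be the cube concentric with $\U$ of side $10\diam\U$, and let $n$ be large. For a Lipschitz function $g$ on $\D$, put
\[
Jg=(g,\nabla g),\qquad\|g\|_\D=\sup_\D|g|+\Lip(g),\qquad
\omega(g;Q)=\operatorname*{ess\,sup}_{x,y\in Q}|\nabla g(x)-\nabla g(y)|.
\]
At a fixed point almost surely no pre-activation vanishes, so all gradients exist there. We write $\|\cdot\|_p$ for $L^p(\PP)$ norms and $\succeq$ for the positive semidefinite order. Constants $c,C$ may depend on the data in Assumption \ref{a:main} and on moment exponents. They do not depend on $n$, on positions, or on scales. We use Rosenthal's inequality: for i.i.d.\ $Y_i$ and $p\ge2$,
\[
\E\Big|\sum_{i\le m}(Y_i-\E Y_i)\Big|^p\le C\big((m\E Y_1^2)^{p/2}+m\E|Y_1|^p\big).
\]

\subsection{Regularity estimates}

Let $N(Q)$ be the number of hidden pre-activations with a zero in the cube $Q$. Sort the points of a box $F\subset Q$ by the open face containing them and by the signs, in $\{-,0,+\}$, of all hidden pre-activations. The classes are the cells of a polyhedral complex, and $f_n$ is affine on each cell \cite{GL}. Each layer cuts each existing cell by at most $N(Q)$ hyperplanes, hence into at most $(2N(Q)+1)^d$ pieces. Each zero sign lowers the dimension by at most one.

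Morse points are isolated, while the germs of $f_n-f_n(x)$ at the points $x$ of one cell are translates of each other. So Morse points are vertices. Counting cells gives
\begin{equation}\label{e:cells}
\sum_kb_k(F\cap\{f_n\ge u\})+\#\{\text{Morse points in }Q\}\le C(1+N(Q))^{dL}.
\end{equation}

Next, let $g=b+g_0$ with $b\sim\mathcal N(0,C_b)$ independent of $g_0$, and let $Q\subset\D$ have side $r$. Then $g$ has a zero in $Q$ only if $-b$ lies in the interval $g_0(Q)$. Hence, for $H\ge0$ depending only on $\nabla g$,
\begin{equation}\label{e:bias}
\E[H;\ g\text{ has a zero in }Q]\le Cr\,\E[H\Lip(g)].
\end{equation}
This applies to $\Gamma^{(\ell)}$, and to $z_i^{(\ell)}$ given $\mF^{(\ell-1)}$.

\begin{lemma}\label{l:reg}
For $p\ge1$, $\ell\le L+1$ and every cube $Q\subset\D$ of side $r\ge1/n$,
\begin{equation}\label{e:reg}
\big\|\,\|z_i^{(\ell)}\|_\D\big\|_p\le C,\qquad\|\omega(z_i^{(\ell)};Q)\|_p\le C\sqrt r,\qquad\|N(Q)\|_p\le Cnr.
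\end{equation}
Each $\Gamma^{(\ell)}$ is of class $C^1$ and satisfies the first two bounds for all $r>0$. Moreover, $\|f_n-\Gamma\|_\D\to0$ in probability.
\end{lemma}

\begin{proof}
The first two bounds are clear for $\ell=1$. Assume them, for all $p$, for the neurons $z_i$ of layer $\ell\le L$. Put
\[
Y_i=(1+\Lip(z_i)^2)\,\one\{z_i\text{ has a zero in }Q\}.
\]
By \eqref{e:bias}, $\E[Y_i^q\mid\mF^{(\ell-1)}]\le rH_q$, with $H_q$ bounded in every $L^p$. Since $nr\ge1$, Rosenthal's inequality, applied conditionally, gives $\|\sum_iY_i\|_p\le Cnr$. This bounds the contribution of layer $\ell$ to $N(Q)$. It also shows that
\[
\Delta^2=\frac1{n_\ell}\sum_i\big(\omega(z_i;Q)^2+4Y_i\big)\quad\text{satisfies}\quad\|\Delta\|_p\le C\sqrt r.
\]
Let $z$ be a neuron of layer $\ell+1$, and let $x,y\in Q$ be generic. Given $\mF^{(\ell)}$, the vector $\nabla z(x)-\nabla z(y)$ is centered Gaussian with second moment at most $C_W\Delta^2$. So its $L^p$ norm is at most $C\sqrt r$.

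If $r\le2/n$, then $\omega(z;Q)$ is the largest length of at most $C(1+N)^{2dL}$ such vectors, one for each pair of cells. Here $N$ counts only layers up to $\ell$, so it has bounded moments. The second bound follows in this case.

For larger $r$, subdivide $Q$ dyadically until the side lies in $[1/n,2/n]$. Compare the gradient at the center of each subcube with that at the center of its parent, and use the previous case in the last generation. For $p>2d$ this gives
\[
\|\omega(z;Q)\|_p\le C\sum_{m\ge0}2^{md/p}(2^{-m}r)^{1/2}\le C\sqrt r.
\]
The first bound follows from $\|z\|_\D\le C(|Jz(x_0)|+\omega(z;\D))$ for a fixed $x_0$. This completes the induction.

Both seminorms are lower semicontinuous under uniform convergence, so Theorem \ref{t:gp} transfers the bounds to $\Gamma^{(\ell)}$. By a union bound, the supremum of $\omega$ over all cubes of side $r$ has $L^p$ norm $O(r^{1/2-d/p})$. This holds for $\Gamma^{(\ell)}$, which is therefore $C^1$, and for $f_n$ when $nr\ge1$. On a cube $Q$ of side $r$ we have $|\nabla g|\le Cr^{-1}\sup_Q|g|+\omega(g;Q)$ almost everywhere. Apply this to $g=f_n-\Gamma$, let $n\to\infty$, and then let $r\to0$.
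\end{proof}

Let $\mathcal K^{(\ell)}(x,y)=\E[J\Gamma^{(\ell)}(x)J\Gamma^{(\ell)}(y)^\top]$. Write $G=\Gamma^{(\ell)}$, $\one_x=\one\{G(x)>0\}$ and $e_0=(1,0)\in\R\times\R^d$. Differentiating \eqref{e:K} by dominated convergence gives
\begin{equation}\label{e:jet}
\mathcal K^{(\ell+1)}(x,y)=C_b\,e_0e_0^\top+C_W\E\big[\one_x\one_y\,JG(x)JG(y)^\top\big].
\end{equation}
For $x=y$ the expectation equals $\frac12\mathcal K^{(\ell)}(x,x)$ by symmetry. This yields the formulas for $K_\ell$ and $S_\ell$.

\begin{lemma}\label{l:lip}
Each $\mathcal K^{(\ell)}$ is Lipschitz on $\D\times\D$.
\end{lemma}

\begin{proof}
This is clear for $\ell=1$. For the induction step, replace $y$ by $y'$ in \eqref{e:jet}. Changing the indicator costs $O(|y-y'|)$ by \eqref{e:bias}, since $\|G\|_\D\le C\Lip(G)$ when $G$ has a zero. It remains to bound $\E[\one_x\one_yJG(x)\Delta^\top]$, where $\Delta=JG(y')-JG(y)$. Smooth the indicators and apply Gaussian integration by parts to $\Delta$. For $v\in\{x,y\}$, the quantity $\E[\delta_\varepsilon(G(v))|JG(x)|]$ is bounded, because $\Var G(v)\ge C_b$. We obtain the bound $C\max_v|\Cov(\Delta,JG(v))|$, which is $O(|y-y'|)$ by induction.
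\end{proof}

\subsection{Non-degeneracy and small ball estimates}\label{s:nondeg}

Let $g$ be a symmetric random function and $\theta$ a linear functional. The identity $g=\sigma(g)-\sigma(-g)$ gives
\begin{equation}\label{e:quarter}
\E[\theta(\sigma\circ g)^2]\ge\tfrac14\E[\theta(g)^2].
\end{equation}
In particular $K^{(\ell+1)}\succeq\frac{C_W}4K^{(\ell)}$ as kernels, so $K^{(\ell)}\succeq c(1+x\cdot y)$. Thus, in law,
\begin{equation}\label{e:affine}
\Gamma(x)=\Gamma_0(x)+\zeta_0+\zeta'\cdot x,\qquad(\zeta_0,\zeta')\sim\mathcal N(0,cI)\text{ independent of }\Gamma_0.
\end{equation}
For distinct $x,y\in\U$, put $r=|x-y|$, $e=(y-x)/r$, and
\[
Vg=\Big(g(x),\ \nabla g(x),\ \frac{g(y)-g(x)-\nabla g(x)\cdot(y-x)}{r^{3/2}},\ \frac{\nabla g(y)-\nabla g(x)}{r^{1/2}}\Big).
\]
If $\Cov(Vg)\succeq cI$, a triangular change of variables gives, in both cases (S) and (C),
\begin{equation}\label{e:det}
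\det\Cov\big(Tg(x),Tg(y)\big)\ge c'r^{2\alpha}.
\end{equation}

\begin{lemma}\label{l:nondeg}
There is $c>0$ such that $\Cov(V\Gamma)\succeq cI$ and, for every $p$ and $r\ge1/n$, the inequality $\Cov(Vf_n\mid\mF^{(L)})\succeq cI$ fails with probability at most $C(nr)^{-p}$.
\end{lemma}

\begin{proof}
Put $V_i=V(\sigma\circ z_i^{(\ell)})$, so that
\[
A_\ell:=\Cov(Vz_1^{(\ell+1)}\mid\mF^{(\ell)})\succeq\frac{C_W}{n_\ell}\sum_iV_iV_i^\top.
\]
Let $Q\ni x,y$ be a cube of side $r$. If $z_i^{(\ell)}$ has no zero in $Q$, then $|V_i|\le C(\|z_i^{(\ell)}\|_\D+r^{-1/2}\omega(z_i^{(\ell)};Q))$. Otherwise $|V_i|\le Cr^{-1/2}\Lip(z_i^{(\ell)})$. By \eqref{e:bias} and \eqref{e:reg}, $\E[|V_i|^{2q}\mid\mF^{(\ell-1)}]\le r^{1-q}H_q$ for $q\ge1$, with $H_q$ bounded in every $L^p$. Rosenthal's inequality gives
\[
\Big\|\frac1{n_\ell}\sum_iV_iV_i^\top-\E[V_1V_1^\top\mid\mF^{(\ell-1)}]\Big\|_p\le C(nr)^{-1/2}.
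\]
For $\ell\ge2$ the conditional mean dominates $\frac14A_{\ell-1}$, by \eqref{e:quarter}. By Markov's inequality and induction, it suffices to show $\E[V_1V_1^\top]\succeq cI$ for $\ell=1$. By \eqref{e:quarter}, this also gives the claim about $\Gamma$.

The density of $(t,w)=Jz_1^{(1)}(x)$ is bounded below on compact sets. Restrict to $|w|\le1$. If $t-\diam\U\in[1,2]$, then $V_1=(t,w,0,0)$. If $t+rw\cdot e=r\tau$ with $0<\tau<w\cdot e$, then $V_1=r^{-1/2}(0,0,\tau,w)$ and $dt=r\,d\tau$. Integrating over these two regions, for $\theta=(\theta_0,\theta_1,\theta_2,\theta_3)$,
\[
\E(\theta\cdot V_1)^2\ge c\iint(\theta_0t+\theta_1\cdot w)^2dt\,dw+c\iint(\theta_2\tau+\theta_3\cdot w)^2d\tau\,dw\ge c'|\theta|^2.\qedhere
\]
\end{proof}

We can now justify Definition \ref{d:lt}. Let $p_x$ and $p_{x,y}$ be the densities of $T\Gamma(x)$ and $(T\Gamma(x),T\Gamma(y))$. By \eqref{e:det},
\begin{equation}\label{e:dens}
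\sup p_{x,y}\le C|x-y|^{-\alpha},
\end{equation}
which is integrable since $\alpha<d$. So the expected product of the approximations with parameters $\varepsilon,\varepsilon'$ tends to $\iint\varphi(x)\varphi(y)p_{x,y}(\bu,\bu)\,dx\,dy$, and the approximations are Cauchy in $L^2$. Along a subsequence, the approximating measures almost surely converge weakly to a measure $\Lambda$ carried by $\mZ$. Its mean is $p_x(\bu)\,dx$. The identification of the limit extends from continuous to bounded $\varphi$ by density in $L^1(dx)$.

\begin{lemma}\label{l:ball}
Let $g$ be a centered Gaussian element of a separable Banach space, $[\,\cdot\,]$ a continuous seminorm, and $\Omega=1+[g]$. Let $Y\in\R^m$ be a continuous linear image of $g$ with invertible covariance $A$. For $y\in\R^m$, $\varepsilon_i>0$ and $q\ge0$,
\[
\E\big[\Omega^q;\ |Y_i-y_i|\le\varepsilon_i\Omega\text{ for all }i\big]\le C_{m,q}(\det A)^{-1/2}\,\E[\Omega^{m+q}]\prod_i\varepsilon_i.
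\]
\end{lemma}

\begin{proof}
Put $\zeta=A^{-1/2}Y$ and write $g=g^\perp+\sum_i\zeta_i\psi_i$, with $\psi_i$ deterministic and $g^\perp$ independent of $\zeta$. By Jensen's inequality, $[\psi_i]\le2\E\Omega$, and the moments of $1+[g^\perp]$ are at most those of $\Omega$. On $\{j\le|\zeta|<j+1\}$ we have
\[
\Omega\le\Omega_j:=1+[g^\perp]+2m(j+1)\E\Omega,
\]
and the density of $Y$ is at most $(\det A)^{-1/2}e^{-j^2/2}$. Conditioning on $g^\perp$ shows that this event contributes at most $(\det A)^{-1/2}e^{-j^2/2}\E[\Omega_j^{m+q}]\prod_i2\varepsilon_i$. Sum over $j\ge0$.
\end{proof}

\begin{prop}\label{p:ball}
Let $\Omega-1$ be a sum of at most $d+2$ terms, each equal to $\|f_n\|_\D$ or to $r^{-1/2}\omega(f_n;Q)$ for a cube $Q\subset\D$ of side $r\ge1/n$. Let $H\ge0$ be $\mF^{(L)}$-measurable, $q\ge0$, $\varepsilon_i\ge n^{-2}$ and $\varepsilon=\prod_i\varepsilon_i$. Put
\[
\mathcal E_x=\{|(Tf_n(x)-\bu)_i|\le\varepsilon_i\Omega\text{ for all }i\}.
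\]
Then, for distinct $x,y\in\U$,
\begin{align}
\E[H\Omega^q;\mathcal E_x]&\le C\|H\|_2\,\varepsilon,\label{e:one}\\
\E[H\Omega^q;\mathcal E_x\cap\mathcal E_y]&\le C\|H\|_4\,\varepsilon(\varepsilon+n^{-\alpha})\,|x-y|^{-\alpha}.\label{e:two}
\end{align}
\end{prop}

\begin{proof}
All moments of $\Omega$ are bounded, by Lemma \ref{l:reg}. Apply Lemma \ref{l:nondeg} with a second point at distance of order one. It shows that $\Cov(Tf_n(x)\mid\mF^{(L)})\succeq cI$ outside an event of probability $O(n^{-p})$ for every $p$. That event is negligible by H\"older's inequality. Off it, apply Lemma \ref{l:ball} given $\mF^{(L)}$, and then the Cauchy--Schwarz inequality. This proves \eqref{e:one}.

If $r=|x-y|<1/n$, then \eqref{e:two} follows from \eqref{e:one}. Otherwise let $\mathcal B\in\mF^{(L)}$ be the exceptional event of Lemma \ref{l:nondeg}. Off $\mathcal B$, use Lemma \ref{l:ball} and \eqref{e:det}. On $\mathcal B$, use \eqref{e:one} and $\|H\one_{\mathcal B}\|_2\le C\|H\|_4(nr)^{-\alpha}$.
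\end{proof}

\subsection{The network at scale $1/n$}

Fix an integer $R\ge1$ and the window $\mathcal W=[-1,R+1]^d$. In this subsection only, constants may depend on $R$.

Index the neurons of all layers by a single letter, and fix $x\in\U$. For a hidden neuron $j$,
\[
\sigma(z_j(y))=\one\{z_j(x)>0\}\,z_j(y)+\sigma\big(-\sgn(z_j(x))z_j(y)\big).
\]
Substituting this layer by layer gives the exact expansion
\[
z_i(y)=z_i(x)+\nabla z_i(x)\cdot(y-x)+\sum_jA_{ij}\,\sigma\big(-\sgn(z_j(x))z_j(y)\big).
\]
The sum runs over the layers before that of $i$. The coefficient $A_{ij}$ is the derivative of $z_i$ with respect to the output of neuron $j$, at the input $x$.

Put $t_j=nz_j(x)$, $w_j=\nabla z_j(x)$ and $c_j=\sqrt n\,A_{{\rm out},j}$. Call $j$ {\bf close to $x$} if
\[
|t_j|\le\sqrt d\,(R+1)(1+|w_j|).
\]
By \eqref{e:reg} and a union bound, with probability tending to one, $\omega(z_j;x+\mathcal W/n)\le1$ for all hidden $j$. On this $\mF^{(L)}$-measurable event, only close neurons have zeros in $x+\mathcal W/n$. With $Z_j(h)=nz_j(x+h/n)$ and sums over close neurons, we then have on $\mathcal W$
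\begin{gather}
Z_i(h)=t_i+w_i\cdot h+\sum_jA_{ij}\,\sigma(-\sgn(t_j)Z_j(h)),\label{e:Z}\\
n^{3/2}\Big(f_n\big(x+\tfrac hn\big)-f_n(x)-\nabla f_n(x)\cdot\tfrac hn\Big)=\Phi(h):=\sum_jc_j\,\sigma(-\sgn(t_j)Z_j(h)).\label{e:Phi}
\end{gather}

\begin{lemma}\label{l:poisson}
Let $x_n\to x$ and $y_n\to y$ in $\U$, with $x\ne y$. For each neuron close to $x_n$ or $y_n$, compute $t_j,w_j,A_{ij},c_j$ at that point.
\begin{enumerate}
\item[\bf (1)] The lists $\{(t_j,w_j)\}$, one for each layer and each of the two points, converge in law to independent Poisson processes. For layer $\ell$ and the point $x$, the intensity is $a_\ell(2\pi K_\ell(x))^{-1/2}dt\,\mathcal N(0,S_\ell(x))(dw)$, restricted to close pairs.
\item[\bf (2)] The maximum of $|A_{ij}|$ over hidden $i$ and close $j$ tends to $0$ in probability.
\item[\bf (3)] Given $\mF^{(L)}$, the vector $(Jf_n(x_n),Jf_n(y_n),(c_j)_j)$ is centered Gaussian. Its covariance differs by $o_\PP(1)$ from the block diagonal matrix with blocks $\Cov(J\Gamma(x),J\Gamma(y))$ and $v_{\ell(j)}$, where $\ell(j)$ is the layer of $j$.
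\end{enumerate}
\end{lemma}

\begin{proof}
For $i$ in layer $\ell$, let
\[
G_i=\big(Jz_i(x_n),\ Jz_i(y_n),\ (\sqrt nA_{ij})_{j\text{ close},\ \ell(j)<\ell}\big).
\]
Given $\mF^{(\ell-1)}$, these vectors are i.i.d.\ centered Gaussian. We prove by induction on $\ell$ that {\bf (1)} holds for the layers before $\ell$, and that the covariance of $G_i$ is within $o_\PP(1)$ of the block diagonal matrix with blocks
\[
\Cov\big(J\Gamma^{(\ell)}(x),J\Gamma^{(\ell)}(y)\big)\quad\text{and}\quad\frac{C_W}{a_{\ell(j)}}\Big(\frac{C_W}2\Big)^{\ell-1-\ell(j)}.
\]
The case $\ell=1$ is clear. Assume the claim for some $\ell\le L$. The dimension of $G_i$ is tight, so $\max_i|G_i|=O_\PP(\sqrt{\log n})$. This gives {\bf (2)} for layer $\ell$.

Let $\pi_n$ be the conditional density of $Jz_i(x_n)$. The pairs $(t_i,w_i)$ at $x_n$ have conditional intensity $\frac{n_\ell}n\pi_n(t/n,w)\,dt\,dw$. Since $J\Gamma^{(\ell)}(x)$ is non-degenerate, its restriction to close pairs converges in total variation, in probability, to the stated finite measure. The same holds at $y_n$. The vector $(\Gamma^{(\ell)}(x),\Gamma^{(\ell)}(y))$ is non-degenerate because $K^{(\ell)}\succeq c(1+x\cdot y)$. So a given neuron is close to both points with conditional probability $o_\PP(1/n)$. The Poisson limit theorem for i.i.d.\ rare events now applies conditionally. Its limit does not depend on $\mF^{(\ell-1)}$, so {\bf (1)} extends to layer $\ell$.

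Obtain $\widetilde G_i$ from $G_i$ by multiplying the coordinates attached to $x_n$ by $\one\{z_i(x_n)>0\}$, and likewise for $y_n$. In layer $\ell+1$, the old coordinates have covariance $\frac{C_W}{n_\ell}\sum_i\widetilde G_i\widetilde G_i^\top$, plus the bias term. By Chebyshev's inequality, we may replace the average by its conditional mean. That mean is continuous in $\Cov(G_i)$, as the values have variance at least $C_b$. So we may evaluate it at the block diagonal limit. There the first block evolves by \eqref{e:jet}, the off-diagonal blocks vanish, and each remaining variance is multiplied by $C_W/2$.

Finally, a close neuron $j$ of layer $\ell$ adds the coordinate $\sqrt n\,W^{(\ell+1)}_{ij}$. Its variance tends to $C_W/a_\ell$, and distinct new coordinates are independent. Its covariance with the old coordinates is $\sqrt n\,C_Wn_\ell^{-1}\widetilde G_j=o_\PP(1)$. This closes the induction, and $\ell=L+1$ gives {\bf (3)}.
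\end{proof}

For a piecewise affine $g$ on $\mathcal W$, define
\[
\Psi(g)=\begin{cases}\beta_k(\{g\ge0\};[0,R]^d)&\text{in case (S)},\\
\#\{\text{Morse points of index $k$ in }[0,1)^d\}&\text{in case (C), where }R=1.\end{cases}
\]
Let $\mathfrak a_\eta$ be the affine function with $T\mathfrak a_\eta(0)=\eta$, taken to be linear in case (C).

\begin{lemma}\label{l:cont}
Let $(t,w,c)$ be the close points of the Poisson process defining $\Phi_x$. For almost every $\eta$, almost surely, $\Psi(\mathfrak a_\eta+\Phi)$ is constant as the parameters in \eqref{e:Z}--\eqref{e:Phi} vary near $(t,w,c)$ and $A=0$.
\end{lemma}

\begin{proof}
Almost surely all $t_j$ are non-zero, and the hyperplanes $\{t_j+w_j\cdot h=0\}$ are in general position with respect to each other and to the faces of $[0,R]^d$. Let $\mathcal V$ be the finite set of points of the cube lying on at least $d$ of these hyperplanes and facets. Let $g$ be the unperturbed function and $g'$ a perturbation. As the perturbation shrinks, $g'$ and the $Z_j$ converge uniformly. At a vertex of the cell complex of $g'$, at least $d$ of the $Z_j$ and facet equations vanish. By compactness, these vertices approach $\mathcal V$.

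{\it Case} (S). For almost every $\eta$ there is $\delta>0$ with $|g|>2\delta$ on $\mathcal V$. For small perturbations, $|g-g'|<\delta$ and neither function has a vertex value in $[-\delta,\delta]$. Across an interval with no vertex values, the superlevel sets of a cellwise affine function deformation retract onto each other within cells. So their inclusions induce isomorphisms on the cokernel defining $\beta_k$. The inclusions
\[
\{g\ge\delta\}\subset\{g'\ge0\}\subset\{g\ge-\delta\}
\]
then give $\Psi(g')\ge\Psi(g)$. Exchanging $g$ and $g'$ gives equality.

{\it Case} (C). Consider a point of the cube where $d$ of the hyperplanes meet, labelled $1,\dots,d$. It is an interior point, and the other $Z_j$ have constant signs near it. Eliminating them from \eqref{e:Z}, we find that $Z=(Z_1,\dots,Z_d)$ satisfies $Z=t'+W'h+A'\sigma(\pm Z)$. Here $W'$ is invertible, and $A'$ is small and strictly triangular. So $h\mapsto Z$ is a piecewise linear chart, with inverse
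\[
h=(W')^{-1}\big(Z-t'-A'\sigma(\pm Z)\big).
\]
In this chart the only vertex is $Z=0$, and $g'=\text{const}+\sum_i\phi_i(Z_i)$, with each $\phi_i$ linear on both half-lines. The slopes are continuous in the parameters, and are non-zero for $g$ for almost every $\eta$. If some $\phi_i$ is monotone, then $g'$ is a coordinate. Otherwise the vertex is a Morse point, whose index is the number of $\phi_i$ having a maximum. These conditions are open.
\end{proof}

Put
\[
\xi_n(x)=\Psi\big(h\mapsto f_n(x+h/n)-u\big),\qquad m(x)=R^{-d}\int\E\Psi(\mathfrak a_\eta+\Phi_x)\,d\eta.
\]
Tile $\R^d$ by cubes of side $R/n$, starting from the lowest corner of $\U$. Let $\mathcal P_n$ be the set of lowest corners of the tiles contained in $\U$.

\begin{prop}\label{p:lln}
The function $m$ is bounded on $\U$. We have $\E\xi_n(x)\le Cn^{-\alpha}$ and
\begin{equation}\label{e:first}
n^\alpha\E\xi_n(x_n)\to R^dm(x)p_x(\bu)\qquad\text{whenever }x_n\to x\text{ in }\U.
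\end{equation}
Moreover, $n^{\alpha-d}\sum_{x\in\mathcal P_n}\xi_n(x)\to\int m\,d\Lambda$ in $L^2$.
\end{prop}

\begin{proof}
{\it Step 1: bounds.} Let $E_n$ be the diagonal matrix multiplying the value coordinate of $T$, if present, by $n^{-3/2}$ and the gradient coordinates by $n^{-1/2}$. Then $\det E_n=n^{-\alpha}$. Put $\eta_n(x)=E_n^{-1}(Tf_n(x)-\bu)$, $Q=x+\mathcal W/n$ and $\Omega=1+\sqrt n\,\omega(f_n;Q)$.

If $|\partial_if_n(x)|>\omega(f_n;Q)$ for some $i$, then $f_n$ is strictly monotone in direction $i$ on $Q$. It then has no Morse point, and its superlevel set in any box deformation retracts into a facet. So $\xi_n(x)=0$. In case (S), $\xi_n(x)$ also vanishes unless $f_n$ takes the value $u$ in $Q$. With \eqref{e:cells}, this gives
\begin{equation}\label{e:dom}
\xi_n(x)\le H\,\one\{|\eta_n(x)|\le C\Omega\},\qquad H=C(1+N(Q))^{dL}.
\end{equation}
Put $\bar\xi_n=n^\alpha R^{-d}\xi_n$. Proposition \ref{p:ball} yields
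\begin{equation}\label{e:mom}
\E\bar\xi_n(x)\le C,\qquad\E[\bar\xi_n(x)\bar\xi_n(y)]\le C\max\{|x-y|,1/n\}^{-\alpha}.
\end{equation}

{\it Step 2: pointwise limits.} Let $x_n\to x$ and $y_n\to y\ne x$, and let $\psi$ be continuous with compact support. We claim that
\begin{align}
\E[\bar\xi_n(x_n)\bar\xi_n(y_n)]&\to m(x)m(y)\,p_{x,y}(\bu,\bu),\label{e:xx}\\
\E[\bar\xi_n(x_n)\psi(Tf_n(y))]&\to m(x)\int p_{x,y}(\bu,v)\psi(v)\,dv.\label{e:xpsi}
\end{align}
Replace $\xi_n$ by $\min\{\xi_n,B\}\one\{|\eta_n|\le B\}$. By \eqref{e:dom}, the difference is at most $CB^{-1}H^2\Omega\,\one\{|\eta_n|\le C\Omega\}$. By Proposition \ref{p:ball}, the left sides of \eqref{e:first}, \eqref{e:xx} and \eqref{e:xpsi} change by $O(1/B)$, uniformly in large $n$.

Consider \eqref{e:xx} after this truncation. The variables are now $O(n^\alpha)$, so we may discard the exceptional event of Lemma \ref{l:nondeg}. Condition on $\mF^{(L)}$ and on $(\eta_n(x_n),\eta_n(y_n))=(\eta,\tilde\eta)$. The Jacobian cancels the factor $n^{2\alpha}$, and we are left with the expectation of
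\[
R^{-2d}\iint_{|\eta|,|\tilde\eta|\le B}\pi_n(\bu+E_n\eta,\bu+E_n\tilde\eta)\,
\E\big[(\xi_n(x_n)\wedge B)(\xi_n(y_n)\wedge B)\mid\mF^{(L)},\eta,\tilde\eta\big]\,d\eta\,d\tilde\eta.
\]
Here $\pi_n$ is the density of $(Tf_n(x_n),Tf_n(y_n))$ given $\mF^{(L)}$. It is bounded, and the displayed value tends in probability to $p_{x,y}(\bu,\bu)$.

By \eqref{e:Phi}, $\xi_n(x_n)=\Psi(\mathfrak a_\eta+\Phi)$, and similarly at $y_n$. The parameters $t,w,A$ are $\mF^{(L)}$-measurable. By Lemma \ref{l:poisson}-{\bf (3)} and Gaussian regression, the conditional law of $(c_j)$ has mean $o_\PP(1)$ and covariance $\operatorname{diag}(v_{\ell(j)})+o_\PP(1)$. So the parameters at the two points converge in law to those of independent local models $\Phi_x$ and $\Phi_y$. Lemma \ref{l:cont} and bounded convergence give \eqref{e:xx} with truncated $m$.

The same computation, rescaling only at $x_n$, gives the truncated forms of \eqref{e:first} and \eqref{e:xpsi}. The first of these and \eqref{e:mom} bound the truncated $m$ uniformly in $B$ and $x$. Now let $B\to\infty$.

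{\it Step 3: conclusion.} The normalized sum is $\Sigma_n=\int\bar\xi_n([x])\,dx$, where $[x]$ is the lowest corner of the tile containing $x$, and the integral is over the tiles inside $\U$. Put
\[
I_\varepsilon(g)=\int_\U m(x)\,\delta_\varepsilon(Tg(x)-\bu)\,dx.
\]
By Lemma \ref{l:reg}, $I_\varepsilon(f_n)\to I_\varepsilon(\Gamma)$ in $L^2$. Let $n\to\infty$ and then $\varepsilon\to0$. By Step 2, \eqref{e:mom}, \eqref{e:dens} and dominated convergence, the three quantities $\E\Sigma_n^2$, $\E[\Sigma_nI_\varepsilon(f_n)]$ and $\E I_\varepsilon(f_n)^2$ all tend to
\[
\iint m(x)m(y)\,p_{x,y}(\bu,\bu)\,dx\,dy.
\]
Hence $\|\Sigma_n-I_\varepsilon(f_n)\|_2\to0$ in this iterated limit. Since $I_\varepsilon(\Gamma)\to\int m\,d\Lambda$ in $L^2$, the proof is complete.
\end{proof}

\subsection{Localization of Betti numbers}

Let $\lambda$ be the side of $\U$. The {\bf scales} are the numbers $s=2^j/n$, $j\ge0$, up to the first one $s_*\ge\lambda$. Identify each side of $\U$ with $[0,\lambda]$, and mark on it the multiples of $s$ and the endpoint $\lambda$. An {\bf $s$-box} is a product of $d$ factors, each a marked point or a closed interval between consecutive marked points. The directions of the intervals are called {\bf free}.

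\begin{prop}\label{p:loc}
Let $d\ge4$, and let $R\ge2$ be a power of two. Then
\[
\limsup_{n\to\infty}\ n^{-(d-3)/2}\,\E\Big|b_k(X_n)-\sum_Q\beta_k(X_n;Q)\Big|\le\frac{C\log R}{\sqrt R},
\]
where $Q$ runs over the $d$-dimensional $(R/n)$-boxes, and $C$ does not depend on $R$.
\end{prop}

\begin{proof}
{\it Step 1: a recursion.} Write $b(F)=\sum_ib_i(X_n\cap F)$. Call a box $F$ {\bf active} if it has positive dimension, $f_n$ takes the value $u$ on $F$, and $f_n|_F$ is neither non-decreasing nor non-increasing in any free direction. If $f_n|_F$ is monotone in a free direction, then $X_n\cap F$ deformation retracts onto its intersection with a facet. Iterating, we see that for every box $F$,
\begin{equation}\label{e:retract}
b(F)\le1\quad\text{or}\quad b(F)=b(F')\text{ for an active face $F'$ of $F$}.
\end{equation}
The {\bf children} of an $s$-box are the $(s/2)$-boxes, of all dimensions, that it contains. For boxes $F_1,F_2$, the Mayer--Vietoris sequence gives $b(F_1\cup F_2)\le b(F_1)+b(F_2)+b(F_1\cap F_2)$. It also shows that $b_k$ is additive up to an error of at most $b(F_1\cap F_2)$. Cut an $s$-box $F$ with $s>1/n$ one coordinate at a time, and apply \eqref{e:retract} to the pieces. This gives
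\begin{equation}\label{e:rec}
b(F)\le C+\sum_{\dim F'=\dim F}b(F')+C\sum_{\dim F'<\dim F}b(F'),
\end{equation}
where both sums run over the active children of $F$.

A {\bf chain} is a sequence $F_{s_*}\supset F_{s_*/2}\supset\dots\supset F_s$ in which each $F_r$ is an active $r$-box. Its {\bf weight} is $1$ if $s>1/n$, and $1+b(F_s)$ if $s=1/n$. In \eqref{e:rec}, a child acquires the factor $C$ only when the dimension drops, which happens at most $d$ times along a chain. So if a chain ends at $F$, then $b(F)$ is at most $C^{d+1}$ times the total weight of its extensions, itself included.

The {\bf type} of a chain is $(r_1,\dots,r_d)$, where $r_j$ is the smallest scale at which direction $j$ is free. We set $r_j=2s_*$ if it is never free. The last scale of the chain is $s=\min_jr_j$.

{\it Step 2: the error comes from chains with $\max_jr_j\ge\rho:=R/n$.} For a $d$-dimensional $s$-box $Q$ with $s\ge\rho$, put
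\[
e(Q)=\Big|b_k(X_n\cap Q)-\sum_{Q'\subset Q}\beta_k(X_n;Q')\Big|,
\]
the sum being over $d$-dimensional $\rho$-boxes. If $Q$ is inactive, so is every $Q'$, and all the terms $\beta_k$ vanish. Then $e(Q)\le b(Q)$, and \eqref{e:retract} applies with a proper face. If $Q$ is active and $s>\rho$, cutting as above gives
\[
e(Q)\le C+\sum_{\dim Q'=d}e(Q')+C\sum_{\dim F'<d}b(F'),
\]
again with sums over active children. If $Q$ is active and $s=\rho$, then $e(Q)\le b_k(X_n\cap\partial Q)$. Covering $\partial Q$ by lower-dimensional children gives the same bound without the first sum.

The $d$-dimensional ancestors of an active $d$-dimensional box are active, so such a box ends a chain. If its scale is $s\ge\rho$, that chain has all $r_j=s$. Any extension through a lower-dimensional child also has some $r_j=s$. A chain starting at a proper face of $\U$ has some $r_j=2s_*$. Therefore
\begin{equation}\label{e:err}
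e(\U)\le C+C\cdot\big(\text{total weight of the chains with }\max_jr_j\ge\rho\big).
\end{equation}

{\it Step 3: expected weights.} There are at most $C\prod_jr_j^{-1}$ nested sequences of boxes of a given type. Indeed, the $j$-th factors are determined by one interval at scale $r_j$ and one of at most three points in it.

Fix such a sequence and a corner $x$ of $F_s$. Put $Q_j=x+[-r_j,r_j]^d$ and
\[
\Omega=1+\|f_n\|_\D+\sum_j(2r_j)^{-1/2}\omega(f_n;Q_j).
\]
Suppose that the sequence is a chain. If $r_j\le s_*$, then $f_n$ is not monotone in direction $j$ on $F_{r_j}\subset Q_j$. So $\partial_jf_n$ takes both signs on $Q_j$, and $|\partial_jf_n|\le\omega(f_n;Q_j)$ there. If $r_j=2s_*$, we use $|\partial_jf_n|\le\|f_n\|_\D$ instead. Moreover, $x$ is joined along the free directions of $F_s$ to a point where $f_n=u$. Hence
\[
|\partial_jf_n(x)|\le C\sqrt{r_j}\,\Omega\quad\text{for all }j,\qquad|f_n(x)-u|\le Cs^{3/2}\Omega.
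\]
By \eqref{e:cells} and \eqref{e:reg}, the weight is dominated by an $\mF^{(L)}$-measurable variable bounded in $L^2$. So \eqref{e:one} bounds the expected total weight of the chains of this type by $Cs^{3/2}\prod_jr_j^{-1/2}$. Summing geometric series in \eqref{e:err} gives
\[
\E\,e(\U)\le C+C\sum_ss^{3/2}\,s^{-(d-1)/2}\max\{s,\rho\}^{-1/2}.
\]
Since $d\ge4$, the scales $s\ge\rho$ contribute at most $C(n/R)^{(d-3)/2}$. Each of the $\log_2R$ smaller scales contributes at most $C(n/R)^{1/2}n^{(d-4)/2}$. The result follows.
\end{proof}

\section{Proof of the main results}\label{s:pf}

\subsection{Proof of Theorem \ref{t:low}}

We first show that, for fixed $x\in\U$ and $r_j=\lambda2^{-j}$,
\begin{equation}\label{e:slow}
\liminf_{j\to\infty}\ r_j^{-1/2}\,\omega\big(\Gamma;x+[-r_j,r_j]^d\big)=0\qquad\text{a.s.}
\end{equation}
Let $(y_i)$ be dense in $\D$. The conditional mean of $\Gamma$ given $\Gamma(y_1),\dots,\Gamma(y_N)$ is a linear combination of the functions $K^{(L+1)}(\cdot,y_i)$. By Lemma \ref{l:lip} its gradient is Lipschitz, so subtracting it does not change the liminf. The liminf is thus independent of every finite family of the $\Gamma(y_i)$. Hence it is almost surely constant.

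The fields $h\mapsto r_j^{-1/2}(\nabla\Gamma(x+r_jh)-\nabla\Gamma(x))$ are tight in $C([-1,1]^d;\R^d)$, by Lemma \ref{l:reg} and Kolmogorov's criterion. A subsequential limit is centered Gaussian, so it charges every open ball around $0$. Thus, for each $\varepsilon>0$, the liminf is at most $\varepsilon$ with positive probability. This proves \eqref{e:slow}.

{\it Point} {\bf (1)}. Vertices are immediate, so let $F$ be a face of dimension $1\le m\le3$. A dyadic subcube $P$ of $F$, of side $r$, is a face of a dyadic subcube $\widehat P$ of $\U$. Put $\theta_P=r^{-1/2}\omega(\Gamma;\widehat P)$. In the decomposition \eqref{e:affine}, $\theta_P$ depends only on $\Gamma_0$.

Suppose that regularity on $F$ fails at a point of $P$. Then at a fixed corner of $P$ we have $|\Gamma-u|\le Cr^{3/2}\theta_P$, and the $m$ derivatives along $F$ are at most $r^{1/2}\theta_P$ in modulus. Given $\Gamma_0$, these $m+1$ variables have a bounded density. So the conditional probability of such a failure is at most
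\[
Cr^{(m+3)/2}\theta_P^{m+1}\le C'r^m\theta_P^{m+1},
\]
where we used $m\le3$. Subdivide $F$ dyadically, stopping at a cube when $\theta_P\le\varepsilon$ or when generation $N$ is reached. The resulting cover depends only on $\Gamma_0$. Let $P_j(x)$ be the cube of generation $j$ containing $x$. Summing over the cover bounds the probability that $u$ is not regular on $F$ by
\[
C\varepsilon^{m+1}+C\int_F\E\big[\theta_{P_N(x)}^{m+1};\ \theta_{P_j(x)}>\varepsilon\text{ for all }j\le N\big]\,dx.
\]
The $\theta_P$ have bounded moments. By \eqref{e:slow} and the Cauchy--Schwarz inequality, the integral tends to $0$ as $N\to\infty$. Now let $\varepsilon\to0$.

{\it Point} {\bf (2)}. Suppose that $u$ is regular on every face, and let $Z=\U\cap\{\Gamma=u\}$. At each $x\in Z$, some vector tangent to the smallest face containing $x$ increases $\Gamma$. That vector is tangent to every face meeting a small neighborhood of $x$. A partition of unity gives $\delta>0$ and a smooth vector field $\mathsf V$, tangent to all faces, such that $\mathsf V\cdot\nabla\Gamma\ge2$ on $\U\cap\{|\Gamma-u|\le\delta\}$. The flow of $\mathsf V$ identifies this band with $Z\times[-\delta,\delta]$, the second coordinate being $\Gamma-u$.

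By Lemma \ref{l:reg}, outside an event of probability tending to zero, $\sup_\U|f_n-\Gamma|<\delta$ and $\Lip(f_n-\Gamma)\sup|\mathsf V|\le1$. Then $f_n$ increases strictly along each flow segment in the band, and $X_n$ agrees with $X_\infty$ outside the band. So $\U\cap\{f_n=u\}$ is the graph of a continuous function $Z\to(-\delta,\delta)$. Sliding this graph along the segments to $Z\times\{0\}$ gives the isotopy.\qed

\subsection{Proof of Theorem \ref{t:betti}}

In case (S), the function $m$ of Proposition \ref{p:lln} is $\gamma_{k,R}$. The $(R/n)$-boxes that are not full tiles number $O(n^{d-1})$. They also satisfy \eqref{e:dom}, so their total contribution has mean $O(n^{d-1-\alpha})$. Since $d-\alpha=(d-3)/2$, Propositions \ref{p:lln} and \ref{p:loc} give
\begin{equation}\label{e:almost}
\limsup_{n\to\infty}\E\Big|\frac{b_k(X_n)}{n^{(d-3)/2}}-\int\gamma_{k,R}\,d\Lambda_{\rm S}\Big|\le\frac{C\log R}{\sqrt R}.
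\end{equation}

Next, $\beta_k$ is superadditive. By exactness, $\beta_k(X;Q)$ is the rank of $H_k(X\cap Q)\to H_k(X\cap Q,X\cap\partial Q)$. If $Q$ is cut into boxes $Q_i$, then by excision the composition
\[
\bigoplus_iH_k(X\cap Q_i)\to H_k(X\cap Q)\to H_k(X\cap Q,X\cap\partial Q)\to H_k\Big(X\cap Q,\,X\cap\bigcup_i\partial Q_i\Big)
\]
is the direct sum of the corresponding maps for the $Q_i$. So $\sum_i\beta_k(X;Q_i)\le\beta_k(X;Q)$. By \eqref{e:first}, $\gamma_{k,2R}\ge\gamma_{k,R}$ inside $\U$, and hence everywhere, since $\U$ is arbitrary.

Thus $\int\gamma_{k,R}\,d\Lambda_{\rm S}$ increases to $\int\gamma_k\,d\Lambda_{\rm S}$ along powers of two. By \eqref{e:almost}, this sequence is Cauchy in $L^1$. So $\int_\U\gamma_k(x)p_x(\bu)\,dx<\infty$, and the stated convergence follows.

It remains to show that $\gamma_{k,1}(x)>0$. As $k\le d-1$, the open unit cube contains a round $k$-sphere. Choose a continuous $g_0$ on $[0,1]^d$ such that $\{g_0\ge1\}\subset\{g_0\ge-1\}$ are tubular neighborhoods of this sphere, disjoint from the boundary. If $|g-g_0|<1$, then $\{g\ge0\}$ lies between them, so $\beta_k(\{g\ge0\};[0,1]^d)\ge1$.

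Finite linear combinations of the functions $\sigma(t+w\cdot h)$ are dense in $C([0,1]^d)$ \cite{Pinkus}. We may take $t\neq0$, and $\sigma(-y)-\sigma(y)$ is linear. So $g_0$ is within $1/2$ of an affine function plus finitely many terms $c\,\sigma(-\sgn(t)(t+w\cdot h))$. The Poisson points whose hyperplanes meet the cube have finite intensity with a positive density. Every neighborhood of a finite configuration therefore has positive probability. Hence the integrand in \eqref{e:gamma} is positive on an open set.\qed

\subsection{Proof of Theorem \ref{t:crit}}

Apply Proposition \ref{p:lln} in case (C). The part of $\U$ outside the half-open tiles is covered by $O(n^{d-1})$ further tiles, whose contribution is negligible in $L^1$. It remains to compute $m(x)$.

Consider the vertex formed by $d$ Poisson hyperplanes, and let $W$ have rows $w_1,\dots,w_d$. In the coordinates $Z_i=t_i+w_i\cdot h$, the function $\mathfrak a_\eta+\Phi_x$ has slope $s_i$ for $Z_i<0$ and $s_i+c_i$ for $Z_i>0$. Here $W^\top s-\eta$ does not depend on $\eta$. The vertex is a Morse point exactly when each $s_i$ lies strictly between $0$ and $-c_i$. The set of such $\eta$ has volume $|\det W|\prod_i|c_i|$, and the index is the number of negative $c_i$.

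The vectors $(t_1,\dots,t_d)$ placing the vertex in $[0,1)^d$ form a set of volume $|\det W|$. The multivariate Mecke formula \cite{LP} and the symmetry of $\nu_x$ in $c$ give
\[
m(x)=\frac1{2^d}\binom dk\frac1{d!}\int(\det W)^2\prod_{i=1}^d|c_i|\,\nu_x(dw_i,dc_i)
=\frac1{2^d}\binom dk\det\int|c|\,ww^\top\nu_x(dw,dc).
\]
The last step is the Cauchy--Binet formula. Since $\E|\mathcal N(0,v)|=\sqrt{2v/\pi}$, the last integral equals $M(x)$.\qed

\subsection{Proof of Theorem \ref{t:pos}}\label{s:pos}

Since $\Lambda$ is carried by $\mZ$, we must show that $\mZ\ne\emptyset$ implies $\Lambda(\U)>0$ almost surely.

{\it Step 1: a stationary component.} Let $Y$ be the stationary centered Gaussian field with spectral density $c_0|\xi|^{-d-3}\one\{|\xi|\ge1\}$. It is of class $C^1$. We claim that $\Cov Y\preceq K^{(L+1)}$ on $\D$ when $c_0$ is small.

Let $\mu$ be a finitely supported signed measure on $\D$. For a unit vector $w$, put $\phi_w(b)=\int\sigma(w\cdot x-b)\,\mu(dx)$. Choose $\chi\in C_c^\infty(\R)$ equal to $1$ on $\{|b|\le\max_\D|x|\}$. Every $\psi\in C_c^\infty(\R)$ satisfies $\psi(t)=\int\sigma(t-b)\psi''(b)\,db$, so
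\[
\widehat\mu(\tau w)=\int\phi_w(b)\,\big(\chi(b)e^{i\tau b}\big)''\,db.
\]
Plancherel's theorem gives
\[
\int_1^\infty|\widehat\mu(\tau w)|^2\tau^{-4}\,d\tau\le C\int_{\operatorname{supp}\chi}\phi_w(b)^2\,db.
\]
Integrate over $w$. The left side becomes $c_0^{-1}\Var\mu(Y)$. By the homogeneity of $\sigma$ and the positivity of the Gaussian density, the right side is at most $C\Var\mu(\Gamma^{(2)})$. By \eqref{e:quarter}, this is at most $C\Var\mu(\Gamma)$, which proves the claim.

The theorem concerns only the law of $\Gamma$, so we may assume that $\Gamma=\Gamma'+Y$ on $\D$, with independent summands. Let $Y_j$ be the part of $Y$ with frequencies $|\xi|\ge2^j$. Let $\mG_j$ be generated by $\Gamma'$ and the lower dyadic frequency shells. Then $\Gamma-Y_j$ is $\mG_j$-measurable, $Y_j$ is independent of $\mG_j$, and $\Gamma$ is measurable with respect to $\bigvee_j\mG_j$. With $r_j=2^{-j}$, the field $Y_j$ has the law of $r_j^{3/2}Y(\cdot/r_j)$.

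We also have $\Cov(VY)\succeq cI$ when $r=|x-y|$ is at most a small constant $\rho_0$. Indeed, $\Var(\theta\cdot VY)$ is the integral against the spectral density of
\[
\Big|\theta_0+i\theta_1\cdot\xi+\theta_2\frac{e^{ire\cdot\xi}-1-ire\cdot\xi}{r^{3/2}}+i(\theta_3\cdot\xi)\frac{e^{ire\cdot\xi}-1}{r^{1/2}}\Big|^2.
\]
The shell $1\le|\xi|\le2$ contributes at least $c|(\theta_0,\theta_1)|^2-Cr|\theta|^2$. The functions $e^{ie\cdot\xi}-1-ie\cdot\xi$ and $i\xi_l(e^{ie\cdot\xi}-1)$, $1\le l\le d$, are linearly independent. So after rescaling, the shell $1\le r|\xi|\le2$ contributes at least $c|(\theta_2,\theta_3)|^2-Cr|\theta|^2$. Add the two bounds.

{\it Step 2: every point has infinitely many typical scales.} For a dyadic subcube $Q$ of $\U$ of generation $j$, put
\[
\Theta(Q)=r_j^{-1/2}\omega(\Gamma;Q)+r_j^{-3/2}\sup_Q|Y_j|+r_j^{-1/2}\sup_Q|\nabla Y_j|.
\]
Then $\E\Theta(Q)\le C$. Each of the three terms is a supremum of centered Gaussian variables. Two variables of the same kind, from generations $j\le j'$, have covariance $O(2^{-(j'-j)/2})$. For increments of $\nabla\Gamma$, Lemma \ref{l:lip} gives the bound $Cr_{j'}/\sqrt{r_jr_{j'}}$. For the other two kinds, the covariance is unchanged when $Y_j$ is replaced by $Y_{j'}$, and the bound follows by scaling.

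So for nested cubes $Q_{N+1}\supset\dots\supset Q_{2N}$, the sum $\sum_j\Theta(Q_j)$ is a supremum of centered Gaussian variables of variance at most $CN$. Its mean is at most $CN$. By the Gaussian concentration inequality, it exceeds $BN$ with probability at most $e^{-c(B-C)^2N}$. There are $2^{2Nd}$ such sequences. Fix $B$ large and apply the Borel--Cantelli lemma. Almost surely, every $x\in\U$ lies, for infinitely many $j$, in a cube $Q$ of generation $j$ with $\Theta(Q)\le B$.

{\it Step 3: a conditional second moment bound.} If such a cube meets $\mZ$, then on it
\[
|\nabla(\Gamma-Y_j)|\le B'r_j^{1/2}\qquad\text{and, in case (S),}\qquad|\Gamma-Y_j-u|\le B'r_j^{3/2},
\]
for a constant $B'$. Let $\mathcal A_j\in\mG_j$ be the event that some cube of generation $j$ satisfies these bounds. By Step 2, on $\{\mZ\ne\emptyset\}$ the events $\mathcal A_j$ almost surely occur infinitely often.

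On $\mathcal A_j$, choose the first such cube, and in it a subcube $Q'$ of diameter $cr_j\le\rho_0r_j$. Condition on $\mG_j$ and use Step 1, scaling and \eqref{e:det}. For $x,y\in Q'$, the density of $T\Gamma(x)$ at $\bu$ is at least $cr_j^{-\alpha}$, and the density of $(T\Gamma(x),T\Gamma(y))$ is at most $Cr_j^{-\alpha}|x-y|^{-\alpha}$. Passing to the $L^2$ limit in Definition \ref{d:lt} gives
\[
\E[\Lambda(Q')\mid\mG_j]\ge cr_j^{d-\alpha},\qquad\E[\Lambda(Q')^2\mid\mG_j]\le Cr_j^{2(d-\alpha)}.
\]
By the Cauchy--Schwarz inequality, $\PP(\Lambda(\U)>0\mid\mG_j)\ge c$ on $\mathcal A_j$. By L\'evy's zero-one law, these conditional probabilities converge almost surely to $\one\{\Lambda(\U)>0\}$. So $\Lambda(\U)>0$ almost surely on $\{\mZ\neq\emptyset\}$.

{\it Step 4: the remaining claims.} Since $\E\Lambda(\U)>0$, the event has positive probability. Its complement also has positive probability, since the vector $\zeta'$ in \eqref{e:affine} can be arbitrarily large. By Lemma \ref{l:ball} applied to $\Gamma$, a cube of side $r$ meets $\mZ$ with probability $O(r^\alpha)$. Hence $\dim\mZ\le d-\alpha$. By \eqref{e:dens} and Fatou's lemma, $\E\iint|x-y|^{-s}\Lambda(dx)\Lambda(dy)<\infty$ for $s<d-\alpha$. Frostman's energy criterion gives $\dim\mZ\ge d-\alpha$ when $\Lambda\ne0$.\qed

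\begin{thebibliography}{99}
\bibitem{BGRS} K. Balasubramanian, L. Goldstein, N. Ross, A. Salim. Gaussian random field approximation via Stein's method with applications to wide random neural networks. arXiv:2306.16308.
\bibitem{BT} A. Basteri, D. Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. {\it Machine Learning} 113, 2024.
\bibitem{BS} M. Bianchini, F. Scarselli. On the complexity of neural network classifiers: a comparison between shallow and deep architectures. {\it IEEE Trans. Neural Netw. Learn. Syst.} 25, 2014.
\bibitem{BB} A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. {\it ICLR}, 2021.
\bibitem{BFFP} D. Bracale, S. Favaro, S. Fortini, S. Peluchetti. Large-width functional asymptotics for deep Gaussian neural networks. {\it ICLR}, 2021.
\bibitem{BPPPSS} L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin, V. Stojisavljevi\'c. Coarse nodal count and topological persistence. arXiv:2206.06347.
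\bibitem{CP} L. Celli, G. Peccati. Entropic bounds for conditionally Gaussian vectors and applications to neural networks. Preprint, 2025.
\bibitem{DMX} R. Dalang, C. Mueller, Y. Xiao. Polarity of points for Gaussian random fields. {\it Ann. Probab.} 45, 2017.
\bibitem{DiLillo} S. Di Lillo. Critical points of random neural networks. arXiv:2505.17000.
\bibitem{DMM} S. Di Lillo, L. Maini, D. Marinucci. Phase transitions in the fluctuations of functionals of random neural networks. arXiv:2604.19738.
\bibitem{DMSV} S. Di Lillo, D. Marinucci, M. Salvi, S. Vigogna. Fractal and regular geometry of deep neural networks. Preprint, 2025.
\bibitem{EG} E. Ergen, M. Grillo. Topological expressivity of ReLU neural networks. {\it COLT}, 2024.
\bibitem{FHMNP} S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, G. Peccati. Quantitative CLTs in deep neural networks. arXiv:2307.06092.
\bibitem{GW} D. Gayet, J.-Y. Welschinger. Lower estimates for the expected Betti numbers of random real hypersurfaces. {\it J. London Math. Soc.} 90, 2014.
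\bibitem{GH} D. Geman, J. Horowitz. Occupation densities. {\it Ann. Probab.} 8, 1980.
\bibitem{GL} J. E. Grigsby, K. Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. {\it SIAM J. Appl. Algebra Geom.} 6, 2022.
\bibitem{GLM} J. E. Grigsby, K. Lindsey, M. Masden. Local and global topological complexity measures of ReLU neural network functions. arXiv:2204.06062.
\bibitem{HLX} Y. Hakiki, C. Y. Lee, Y. Xiao. Polarity of points for Gaussian random fields in critical dimension. arXiv:2604.08129.
\bibitem{Hanin} B. Hanin. Random neural networks in the infinite width limit as Gaussian processes. {\it Ann. Appl. Probab.} 33, 2023.
\bibitem{HR} B. Hanin, D. Rolnick. Complexity of linear regions in deep networks. {\it ICML}, 2019.
\bibitem{LP} G. Last, M. Penrose. {\it Lectures on the Poisson Process}. Cambridge University Press, 2017.
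\bibitem{LS} A. Lerario, M. Stecconi. Differential topology of Gaussian random fields. arXiv:1902.03805.
\bibitem{Masden} M. Masden. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. arXiv:2207.07696.
\bibitem{NS} F. Nazarov, M. Sodin. Asymptotic laws for the spatial distribution and the number of connected components of zero sets of Gaussian random functions. arXiv:1507.02017.
\bibitem{Neal} R. Neal. {\it Bayesian Learning for Neural Networks}. Springer, 1996.
\bibitem{OH} R. \"Ozkan, C. Hirsch. Affine geometry of Gaussian ReLU networks via conditional Kac--Rice formulas. arXiv:2609.32695.
\bibitem{Pinkus} A. Pinkus. Approximation theory of the MLP model in neural networks. {\it Acta Numerica} 8, 1999.
\bibitem{PV} S. Plantinga, G. Vegter. Isotopic approximation of implicit curves and surfaces. {\it Symposium on Geometry Processing}, 2004.
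\bibitem{Tal} M. Talagrand. Multiple points of trajectories of multiparameter fractional Brownian motion. {\it Probab. Theory Related Fields} 112, 1998.
\bibitem{Trevisan} D. Trevisan. Wide deep neural networks with Gaussian weights are very close to Gaussian processes. arXiv:2312.11737.
\end{thebibliography}
\end{document}
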